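\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\title{A sharp observation time for the mass and compliance of damped mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mass, velocity, and compliance terms of a mechanical system can be read off from its step response once the vibrations have died out. This paper shows when a record of fixed length already determines them exactly. The systems are linear and of second order, with discrete undamped spectrum. The damping may be any symmetric, non-negative form that is bounded on the energy space; it need not be proportional, small, or stabilizing. A critical time $T_*\in[0,\infty]$ is defined as $2\pi$ times a variational density of the lightly damped modes. For $T>T_*$, a linear least squares problem recovers the three terms from the displacement field on $[0,T]$, with a stretched exponential error bound. Two systems whose responses at a single sensor agree for longer than the sum of their critical times have the same transfer function. Neither threshold can be lowered in general. The critical time is zero for a beam. For a string it is at most twice the travel time across the part without Kelvin-Voigt damping, and for a homogeneous plate it is at most an explicit constant times the area of that part.
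\end{abstract}

\noindent
{\bf Keywords}: Compliance, Step response, Identifiability, Non-proportional damping, Gap theorems, Partial differential equations.

\noindent
{\bf AMS subject classification.} 93B30, 93C20, 93B11, 47D06, 74K20.

\section{Introduction}
\label{sec:1}

Feedforward control of a flexible structure relies on the first coefficients in the low frequency expansion
\begin{equation}
\label{eq:G}
 G(s)=\frac{\omega_2}{s^2}+\frac{\omega_1}{s}+\omega_0+O(s)
\end{equation}
of its transfer function, see Kontaras et al.\ \cite{KHZ}. These are called the mass, velocity, and compliance terms. Zwart, Veldman, and Sharifi \cite{ZVS} identified them with the polynomial part of the step response, and proposed to estimate them by fitting a parabola to late snapshots. This needs neither eigenvectors nor a formula for $G$, but it does need the vibrations to have died out. That takes long for a lightly damped structure and never happens for an undamped one. It is thus natural to ask how much of the step response is really needed.

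For finite-dimensional systems the response is analytic, and any time interval will do. For partial differential equations this is false: a string reveals nothing about its far end before the first echo returns. Without damping, the response is a nonharmonic Fourier series, and the question belongs to the gap and density theory of Levinson and of Beurling and Malliavin, see \cite{Lev,BM,Pol}. This theory was applied to plates by Haraux and Jaffard \cite{HJ}, and it is the basis of the moment method \cite{AI}. With general damping there may be no modal expansion at all. There are damped strings in which every motion stops in finite time \cite{CC}; Kleinhenz and Wang \cite{KW} found the optimal restriction on the order of the damping that rules this out. The entire function arguments used for delay equations \cite{Hen} do not apply either, because Kelvin-Voigt damping creates essential spectrum.

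In this paper, a critical time $T_*$ is attached to every second order system with discrete undamped spectrum and with symmetric, non-negative damping that is bounded on the energy space. It is defined by a min-max count, so the poles need not be known. The following is shown.
\begin{itemize}
\item If $T>T_*$, then the displacement field on $[0,T]$ determines $\omega_2$, $\omega_1$, and $\omega_0$. A least squares problem with at most $n$ unknowns recovers them from data with noise level $\sigma$, with error at most $C\exp(-\min\{n,\log(1/\sigma)\}^\theta)$ for some $\theta>0$ (Theorem \ref{thm:field}).
\item Two systems whose step responses at one sensor agree on $[0,T]$, where $T>T_*+\tilde T_*$, have the same transfer function to that sensor (Theorem \ref{thm:sensor}).
\item There are strings for which neither threshold can be lowered.
\end{itemize}
The time $T_*$ is finite for strings, beams, and plates, whatever the damping in this class, and adding damping never increases it. For a homogeneous plate with mass per area $\rho$ and bending stiffness $D$,
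\[
 T_*\le\tfrac12\sqrt{\rho/D}\times(\text{area without Kelvin-Voigt damping}).
\]
For an undamped membrane $T_*=\infty$, and no finite time is obtained.

The proofs rest on a quantitative gap theorem for non-normal semigroups. It uses the fact that damping enters only the Hermitian part of the inverse generator, a point of view close to that of Kre\u{\i}n and Langer \cite{KL}. The poles are removed with a determinant of a Liv\v{s}ic characteristic function, a classical tool \cite{GK}. To my knowledge, the resulting bound on the time and the stability estimate are new.

Section \ref{sec:2} introduces the systems, the critical time, and the least squares problem. The gap theorem is proved in Section \ref{sec:3} and is applied to the step response in Section \ref{sec:4}. Section \ref{sec:5} treats the string, the beam, and the plate, and contains the examples that show sharpness.

\section{Compliance, step response and critical time}
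\label{sec:2}

Let $V\subseteq X$ be complex Hilbert spaces with dense and compact embedding, and let $V'$ be the antidual of $V$. Consider
\begin{equation}
\label{eq:sys}
 \ddot\omega(t)+\mathcal D\dot\omega(t)+\mathcal A\omega(t)=b_0u(t)+b_1\dot u(t),
\end{equation}
at rest for $t<0$. Here $b_0,b_1\in V'$, and $\mathcal A,\mathcal D:V\to V'$ are bounded, symmetric, and non-negative, with quadratic forms $a[v]$ and $d[v]$. The mass distribution is contained in the norm $\|\cdot\|$ of $X$. It is assumed that $a[v]+\|v\|^2$ is equivalent to the squared norm of $V$. These assumptions are in force throughout. They allow rigid body modes, boundary forces, dashpots, and local Kelvin-Voigt damping, and they cover the three examples of \cite{ZVS}.

On $V$ and on the state space $H=V\times X$ the equivalent norms
\[
 \|v\|_V^2=a[v]+d[v]+\|v\|^2,\qquad \|(v,w)\|_H^2=\|v\|_V^2+\|w-v\|^2
\]
are used. Define $\bA(v,w)=(w,-\mathcal Av-\mathcal Dw)$ for those $v,w\in V$ with $\mathcal Av+\mathcal Dw\in X$. The transfer function is
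\[
 G(s)=\mathcal L(s)^{-1}(b_0+sb_1),\qquad \mathcal L(s)=s^2+s\mathcal D+\mathcal A,
\]
and the step response $\omega$ is the function with Laplace transform $G(s)/s$. It is recorded together with its time integral:
\[
 Z(t)=\Big(\int_0^t\omega(\tau)\,d\tau,\ \omega(t)\Big).
\]
The next lemma gives the decomposition of \cite{ZVS} without a stability assumption.

\begin{lemma}
\label{lem:dec}
The operator $\bA-I$ generates a contraction semigroup, and its inverse has norm at most $3$. The space $H$ is the direct sum of closed invariant subspaces $H_{rb}$ and $H_{fl}$, such that $\bA$ is nilpotent on $H_{rb}$ and its part $\bA_{fl}$ in $H_{fl}$ has a bounded inverse. The expansion \eqref{eq:G} holds in $V$, and
\begin{equation}
\label{eq:Z}
 Z(t)=p(t)+e^{t\bA}\xi ,
\end{equation}
where $\xi\in H_{fl}$, $p=(p_1,\dot p_1)$, and $\dot p_1(t)=\omega_2t^2/2+\omega_1t+\omega_0$.
\end{lemma}
{\bf Proof}
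For $\Re s>0$,
\begin{equation}
\label{eq:coer}
 \Re\langle s^{-1}\mathcal L(s)v,v\rangle\ge\min\{\Re s,1,\Re(1/s)\}\,\|v\|_V^2,
\end{equation}
so $\mathcal L(s)$ is invertible by the Lax-Milgram lemma. Whenever $\mathcal L(s)$ is invertible,
\begin{equation}
\label{eq:res}
 (s-\bA)^{-1}(v,w)=(v_s,sv_s-v),\qquad v_s=\mathcal L(s)^{-1}(w+sv+\mathcal Dv).
\end{equation}
For $z=(v,v+w)$ one has $\|z\|_H^2=\|v\|_V^2+\|w\|^2$, and \eqref{eq:res} with $s=1$ gives
\begin{equation}
\label{eq:form}
 \langle(\bA-I)^{-1}z,z\rangle_H=-d[v]-2\|v\|^2+2i\Im\langle v,w\rangle .
\end{equation}
The real part lies in $[-2\|z\|_H^2,0]$, and the imaginary part has modulus at most $\|z\|_H^2$. The first assertion follows with the Lumer-Phillips theorem.

The operator $\mathcal L(0)=\mathcal A$ is Fredholm, since the embedding is compact. By the analytic Fredholm theorem, $\mathcal L(s)^{-1}$ is meromorphic near zero. By \eqref{eq:coer} its norm is at most $s^{-2}$ for $0<s\le1$, which proves \eqref{eq:G}. By \eqref{eq:res}, zero is at worst a pole of $(s-\bA)^{-1}$. Take for $H_{rb}$ and $H_{fl}$ the range and kernel of the Riesz projection at zero.

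Put $E(s)b=(\mathcal L(s)^{-1}b,s\mathcal L(s)^{-1}b)$. From \eqref{eq:res} it follows that
\[
 E(s)b=E(1)b+(1-s)(s-\bA)^{-1}E(1)b .
\]
Insert this in $\hat Z(s)=s^{-2}E(s)b_0+s^{-1}E(s)b_1$. On $H_{rb}$ the resolvent is a polynomial in $1/s$, and on $H_{fl}$ one has $s^{-1}(s-\bA)^{-1}=((s-\bA)^{-1}-s^{-1})\bA_{fl}^{-1}$. Hence $\hat Z(s)=\hat p(s)+(s-\bA)^{-1}\xi$ for a polynomial $p$ and some $\xi\in H_{fl}$. The last term is analytic at zero. So $\hat p$ is the principal part of $(G(s)/s^2,G(s)/s)$, which gives the form of $p$.
\hfill$\Box$
\medskip

For $\kappa\ge0$ and $r>0$, let $N_\kappa(r)$ be the largest dimension of a subspace of $V$ whose nonzero elements satisfy
\begin{equation}
\label{eq:count}
 a[v]+\kappa r\,d[v]<r^2\|v\|^2 .
\end{equation}
So $N_0(r)$ is the number of undamped frequencies below $r$. For large $\kappa$, only motions whose damping rate is small compared with $r$ are counted. The function $N_\kappa(r)$ is finite, non-decreasing in $r$, and non-increasing in $\kappa$ and $d$. The \emph{critical time} is
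\begin{equation}
\label{eq:Tstar}
 T_*=2\pi\lim_{\kappa\to\infty}\ \limsup_{r\to\infty}\frac{N_\kappa(r)}{r}.
\end{equation}
Thus $T>T_*$ holds if and only if there are $\kappa\ge1$ and $m,\alpha>0$ with
\begin{equation}
\label{eq:dens}
 N_\kappa(r)\le m+\alpha r\quad\text{for all }r>0,\qquad 2\pi\alpha<T .
\end{equation}

The vibration $e^{t\bA}\xi$ in \eqref{eq:Z} will be removed by a weighted average that is chosen from the data. For $n\ge6$, let $\mathcal K_n$ be the space of polynomials of degree at most $n+4$ that are divisible by $t^4(T-t)^4$. Call $k\in\mathcal K_n$ a \emph{window} if
\begin{equation}
\label{eq:mom}
 \int_0^Tk\,dt=1,\qquad\int_0^Ttk\,dt=\int_0^Tt^2k\,dt=0 .
\end{equation}
These three moments can be prescribed freely already in $\mathcal K_6$, because the weight $t^4(T-t)^4$ is positive. Let $\tilde Z=(\tilde Z_1,\tilde Z_2)$ be a measured or simulated record with
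\[
 \|\tilde Z-Z\|_{L^2(0,T;H)}\le\sigma,\qquad 0\le\sigma<1 .
\]
The window is chosen to minimize
\begin{equation}
\label{eq:LS}
 \tilde J(k)^2=\Big\|\int_0^Tk^{(4)}\tilde Z\,dt\Big\|_H^2+\sigma^2\|k^{(4)}\|_{L^2(0,T)}^2,
\end{equation}
and the estimates are
\begin{equation}
\label{eq:est}
 \tilde\omega_j=(-1)^{j+1}\int_0^Tk^{(j+1)}\tilde Z_1\,dt,\qquad j=0,1,2 .
\end{equation}
This is a finite-dimensional linear least squares problem, and it is a continuous time relative of reduced rank extrapolation \cite{Sidi}. Any equivalent Hilbert norm on $V\times X$, such as a Sobolev norm, may be used in \eqref{eq:LS}. This affects only the constants below, so the method requires no coefficient of the model.

\section{A gap theorem for damped systems}
\label{sec:3}

For a bounded operator $B$ on a Hilbert space, let $\mathcal N(h;B)$ be the largest dimension of a subspace whose nonzero elements satisfy $\Re\langle Bx,x\rangle>h\|x\|^2$. This is the dimension of the spectral subspace of $\Re B=(B+B^*)/2$ for $(h,\infty)$. Two standard facts are needed.
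\begin{itemize}
\item For square matrices, $|\det(I+PK)|\le\prod_j(1+s_j(P)s_j(K))$, where the $s_j$ are the singular values in decreasing order. This follows from the inequalities of Weyl and Horn \cite[Chapter II]{GK}.
\item If $f$ is analytic with $|f|\le1$ on a domain $U$, and $|f|\le\eps\le1$ on a closed segment in $U$, then $|f|\le\eps^\gamma$ on any given compact subset of $U$. Here $\gamma>0$ depends only on the three sets. This is the two constants theorem \cite[Section 4.3]{Ran}.
\end{itemize}

\begin{lemma}
\label{lem:det}
Let $B$ be bounded, $h>0$, and $\mathcal N(h;B)<\infty$. Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $\Re B$ above $h$. There are a scalar function $\Delta$ and an operator function $Q$, analytic for $\Re z>h$, such that
\begin{equation}
\label{eq:Q}
 (z-B)Q(z)=\Delta(z)I,\qquad|\Delta(z)|\le1,\qquad\|Q(z)\|\le\frac{3}{\Re z-h}.
\end{equation}
Furthermore, if $0<\eps<1$ and $y\ge h/\eps$ is in the resolvent set of $B$, then
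\begin{equation}
\label{eq:Dlow}
 -\log|\Delta(y)|\le\sum_{h_j>\eps y}\log\big(1+2h_j\|(y-B)^{-1}\|\big)
 +\frac{2}{(1-\eps)y}\int_h^{\eps y}\mathcal N(t;B)\,dt .
\end{equation}
\end{lemma}
{\bf Proof}
The positive part $P=(\Re B-h)_+$ has finite rank, and
\[
 \Re(z-B+2P)\ge\Re z-h+P .
\]
So $W=(z-B+2P)^{-1}$ exists and $\|W\|\le1/(\Re z-h)$. Since $\Re W=W^*\Re(W^{-1})W=W\Re(W^{-1})W^*$, it also follows that
\begin{equation}
\label{eq:W}
 W^*PW\le\Re W,\qquad WPW^*\le\Re W .
\end{equation}
On the range of $P$ define $\Theta=I-2P^{1/2}WP^{1/2}$. By \eqref{eq:W},
\[
 \Theta^*\Theta=I-4P^{1/2}(\Re W-W^*PW)P^{1/2}\le I .
\]
Hence $\Delta=\det\Theta$ and the adjugate $\operatorname{adj}\Theta$ are bounded by one. (If $P=0$, then $\Delta=1$.) Put
\[
 Q=\Delta W+2WP^{1/2}(\operatorname{adj}\Theta)P^{1/2}W .
\]
The identities $(z-B)W=I-2PW$ and $(z-B)WP^{1/2}=P^{1/2}\Theta$ give $(z-B)Q=\Delta I$. By \eqref{eq:W}, both $WP^{1/2}$ and $P^{1/2}W$ have norm at most $\|W\|^{1/2}$. This proves \eqref{eq:Q}.

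The second identity also gives $\Theta(y)^{-1}=I+2P^{1/2}(y-B)^{-1}P^{1/2}$. Therefore, with $K$ the compression of $(y-B)^{-1}$ to the range of $P$,
\[
 |\Delta(y)|^{-1}=|\det(I+2PK)|\le\prod_j\big(1+2(h_j-h)s_j(K)\big).
\]
For $j\le\mathcal N(\eps y;B)$, use $s_j(K)\le\|(y-B)^{-1}\|$. For the other $j$, note that $(y-B)^{-1}$ differs by an operator of rank at most $\mathcal N(\eps y;B)$ from $(y-B+2(\Re B-\eps y)_+)^{-1}$. The latter has norm at most $1/((1-\eps)y)$, and so this number bounds $s_j(K)$. The sum of $h_j-h$ over these $j$ is at most the integral in \eqref{eq:Dlow}, and $\log(1+t)\le t$ completes the proof.
\hfill$\Box$
\medskip

A bounded signal that vanishes on $[0,T]$ has a Laplace transform that decays like $e^{-T\Re s}$. The idea of the next proof is that a decay rate above the critical one can be doubled, at the price of shrinking the frequency range by a fixed factor.

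\begin{theorem}
\label{thm:gap}
Let $A$ generate a contraction semigroup on a Hilbert space, with $\|A^{-1}\|\le M$ for some $M\ge1$. Let $0<\delta\le\pi/4$ and $m,\alpha>0$, and assume that
\begin{equation}
\label{eq:hyp}
 \mathcal N(h;e^{i\delta}A^{-1})\le m+\frac{\alpha\sin\delta}{h}\qquad\text{for all }h>0 .
\end{equation}
Let $T>2\pi\alpha$ and $\Sigma=\{s\ne0:|\arg s|\le\pi/2-\delta\}$. There are $c,\theta>0$ and $r_0\ge2/\sin\delta$, depending only on $M,\delta,m,\alpha,T$, with the following property. If $F(s)=\langle(s-A)^{-1}x,\psi\rangle$ with $\|x\|\|\psi\|\le1$, if $R\ge2r_0$, and if
\begin{equation}
\label{eq:decay}
 |F(s)|\le e^{-T\Re s}\qquad\text{for }s\in\Sigma,\ r_0\le|s|\le R,
\end{equation}
then $|F(s)|\le\exp(-cR^\theta)$ for $r_0\le s\le2r_0$.
\end{theorem}
{\bf Proof}
Let $\mathcal H(\tau,R)$ be the statement that $|F(s)|\le e^{-\tau|s|}$ for $s\in\Sigma$ with $r_0\le|s|\le R$. By \eqref{eq:decay} it holds for $\tau_0=T\sin\delta$. It will be shown that $\Lambda>1$ and $r_0$ can be chosen such that
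\begin{equation}
\label{eq:double}
 \mathcal H(\tau,R)\ \Longrightarrow\ \mathcal H\big(2\tau,R/(2\Lambda)\big)\qquad\text{for all }\tau\ge\tau_0\text{ and all }R .
\end{equation}
This suffices. Indeed, apply \eqref{eq:double} $l$ times, where $l$ is maximal with $R/(2\Lambda)^l\ge2r_0$. Then $|F|\le\exp(-2^l\tau_0r_0)$ on $[r_0,2r_0]$, and $2^l\ge\frac12(R/(2r_0))^\theta$ with $\theta=\log2/\log(2\Lambda)$.

Fix $\eps\in(0,\frac12]$ with $2\pi\alpha\le(1-\eps)^4T$, and let $\Lambda\ge2/\eps$. Assume $\mathcal H(\tau,R)$, take $r\in[r_0,R/\Lambda]$, and put
\[
 B=e^{i\delta}A^{-1},\qquad y=1/r,\qquad h=y/\Lambda .
\]
If $\Re s>0$ and $z=e^{i\delta}/s$, then $(z-B)^{-1}=-z^{-1}A(s-A)^{-1}$. The point $z=y$ corresponds to $s=re^{i\delta}$, and so $\|(y-B)^{-1}\|\le r(1+1/\cos\delta)\le3r$. With $Q$ and $\Delta$ from Lemma \ref{lem:det}, define
\[
 g(z)=\frac{h}{3M}\langle Q(z)A^{-1}x,\psi\rangle .
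\]
Then $|g|\le1$ for $\Re z\ge2h$. If in addition $\Re s>0$, then
\begin{equation}
\label{eq:gF}
 |g(z)|=\frac{h}{3M|z|}\,|\Delta(z)|\,|F(s)| .
\end{equation}

Consider $z=2h+i\eta$ with $0\le\eta\le\eps y$. Here $0\le\arg z<\pi/2$ and $h\le|z|\le y$, so $s\in\Sigma$ and $r\le|s|\le\Lambda r$. Thus $\log|g(z)|\le-\tau/(2h+\eta)$. On the rest of the line $\Re z=2h$ one has $\log|g|\le0$. Poisson's inequality for the half plane $\Re z>2h$ gives
\begin{align}
 \log|g(y)|&\le-\frac\tau\pi\int_0^{\eps y}\frac{y-2h}{(y-2h)^2+\eta^2}\,\frac{d\eta}{2h+\eta}\nonumber\\
 &\le-\frac{(1-\eps)^2\tau r}{\pi}\log\frac{\eps\Lambda}{2},
\label{eq:up}
\end{align}
because the first fraction in the integral is at least $(1-\eps)^2/y$.

Next $\Delta(y)$ is estimated. Since $\mathcal N(t;B)=0$ for $t\ge M$, condition \eqref{eq:hyp} implies $h_j\le C_0/j$ with $C_0=mM+\alpha$. So the sum in \eqref{eq:Dlow} is at most
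\[
 \int_0^{C_0r/\eps}\log(1+6C_0r/t)\,dt,
\]
which is a constant times $r$. The integral in \eqref{eq:Dlow} is at most $m\eps y+\alpha\sin\delta\,\log(\eps\Lambda)$. By the choice of $\eps$, and since $\tau\ge\tau_0$ and $r\ge1$,
\begin{equation}
\label{eq:low}
 -\log|\Delta(y)|\le C_1r+\frac{(1-\eps)^3\tau r}{\pi}\log(\eps\Lambda),
\end{equation}
where $C_1$ does not depend on $\Lambda$, $\tau$, or $r$. Combining \eqref{eq:gF}--\eqref{eq:low} yields
\begin{equation}
\label{eq:ray}
 \log|F(re^{i\delta})|\le\log(3M\Lambda)+C_1r-\frac{(1-\eps)^2}{\pi}\big(\eps\log(\eps\Lambda)-\log2\big)\tau r .
\end{equation}

It remains to pass from this ray to the sector. Let $\gamma$ be the exponent of the two constants theorem for $U=\{\Re s>\frac12\sin\delta\}$, the segment $e^{i\delta}[1,2]$, and the arc $\{s\in\Sigma:|s|=1\}$. Choose $\Lambda$ so large that the coefficient of $-\tau r$ in \eqref{eq:ray} is at least $2/\gamma+(C_1+1)/\tau_0$. Then put $r_0=\max\{2/\sin\delta,\log(3M\Lambda)\}$. Now \eqref{eq:ray} gives
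\[
 |F(re^{i\delta})|\le e^{-2\tau r/\gamma}\qquad\text{for }r_0\le r\le R/\Lambda .
\]
For $r\ge r_0$ one has $|F(s)|\le1/\Re s\le1$ on $rU$. Applying the two constants theorem to $s\mapsto F(rs)$, for each $r\in[r_0,R/(2\Lambda)]$, proves \eqref{eq:double}.
\hfill$\Box$
\medskip

For mechanical systems, \eqref{eq:hyp} follows from the count \eqref{eq:count}. From here on the notation
\[
 \ell=\min\{n,\log(1/\sigma)\}
\]
is used, with $\ell=n$ when $\sigma=0$.

\begin{theorem}
\label{thm:mech}
Assume that \eqref{eq:dens} holds. Let
\[
 f(t)=q(t)+\langle e^{t\bA}x,\psi\rangle_H,
\]
where $x,\psi\in H$ and $q$ is a polynomial of degree at most six.
\begin{itemize}
\item[(a)] If $f=0$ on $[0,T]$, then $f=0$ on $[0,\infty)$.
\item[(b)] Let $x\in H_{fl}$, and let $M\ge1$ be a bound for $\|x\|_H$, $\|\psi\|_H$, $\|\bA_{fl}^{-1}\|$, and the coefficients of $q$. Suppose that $0\le\sigma<1$ and that
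\begin{equation}
\label{eq:orth}
 \Big|\int_0^Tf\phi\,dt\Big|\le\sigma\|\phi\|_{L^2(0,T)}
\end{equation}
for all polynomials $\phi$ of degree at most $n$. Then the coefficients of $q$ are bounded by $C\exp(-\ell^\theta)$, where $C,\theta>0$ depend only on $T,\kappa,m,\alpha,M$.
\end{itemize}
\end{theorem}
{\bf Proof}
Define $\delta\in(0,\pi/4]$ by $\cot\delta=\kappa$. For $z=(v,v+w)$ and $r>0$, formula \eqref{eq:form} gives
\[
 \Re\,e^{i\delta}\langle(\bA-I)^{-1}z,z\rangle_H\le\sin\delta\,\big(-\kappa d[v]+r\|v\|^2+\|w\|^2/r\big).
\]
If the left side exceeds $(\sin\delta/r)\|z\|_H^2$, then $v$ satisfies \eqref{eq:count}, and in particular $v\ne0$. So $z\mapsto v$ is injective on any subspace of such vectors, and
\[
 \mathcal N\big(h;e^{i\delta}(\bA-I)^{-1}\big)\le N_\kappa(\sin\delta/h)\le m+\alpha\sin\delta/h .
\]
Let $\mathbf S$ be the nilpotent shift on $\mathbb C^7$, and put $A=(\bA\oplus\mathbf S)-I$. Then $A$ generates a contraction semigroup, $\|A^{-1}\|\le7$, and \eqref{eq:hyp} holds with $m+7$ in place of $m$. The polynomial $q$ is a matrix element of $e^{t\mathbf S}$, so $e^{-t}f(t)=\langle e^{tA}x',\psi'\rangle$ for suitable $x',\psi'$. After dividing $f$ by a constant, which in (b) depends only on $M$, it may be assumed that $\|x'\|\|\psi'\|\le1$. Theorem \ref{thm:gap} thus applies to $F(s)=\hat f(s+1)$. For $s\in\Sigma$ with $|s|\ge r_0$ one has $\Re s\ge2$, and hence
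\begin{equation}
\label{eq:tail}
 |F(s)|\le\Big|\int_0^Tf(t)e^{-(s+1)t}\,dt\Big|+\tfrac12e^{-T\Re s}.
\end{equation}
In case (a), \eqref{eq:decay} therefore holds for every $R$. So $F=0$ on $[r_0,2r_0]$, and $f=0$.

For (b) it suffices to consider large $\ell$. Put $R=\ell/(20T)$. For $s\in\Sigma$ with $|s|\le R$, the Taylor polynomial of degree $n$ approximates $t\mapsto e^{-(s+1)t}$ on $[0,T]$ with error at most $(2RT)^{n+1}/(n+1)!\le e^{-n}$. By \eqref{eq:orth}, the integral in \eqref{eq:tail} is then at most $Ce^{-\ell}\le\frac12e^{-TR}$. So \eqref{eq:decay} holds, and $|\hat f|\le\exp(-cR^\theta)$ on $[r_0+1,2r_0+1]$.

The function $s^7\hat f(s)$ is analytic on the domain
\[
 \{|s|<1/(2M)\}\cup\{0<|s|<2r_0+2,\ |\arg s|<\pi/4\}.
\]
It is bounded there by a constant that depends only on $M$ and $r_0$. On the disc this follows from $\|\bA_{fl}^{-1}\|\le M$, and elsewhere from \eqref{eq:coer} and \eqref{eq:res}. By the two constants theorem, $|s^7\hat f(s)|\le C\exp(-c'\ell^\theta)$ for $|s|\le1/(4M)$. If $q=\sum q_jt^j$, then the first seven Taylor coefficients of $s^7\hat f(s)$ are the numbers $j!\,q_j$. Cauchy's estimates now give (b), after $\theta$ is replaced by $\theta/2$ to absorb $c'$.
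\hfill$\Box$

\section{Compliances from a finite record}
\label{sec:4}

First the case is treated in which the whole displacement field is recorded, as in a simulation.

\begin{theorem}
\label{thm:field}
Consider a system \eqref{eq:sys} and a time $T>0$.
\begin{itemize}
\item[(a)] For every window $k$, the estimates \eqref{eq:est} satisfy $\|\tilde\omega_j-\omega_j\|_V\le C\tilde J(k)$.
\item[(b)] If $T>T_*$, then there is a $\theta>0$ such that every window that minimizes \eqref{eq:LS} in $\mathcal K_n$ satisfies
\[
 \tilde J(k)+\sum_{j=0}^2\|\tilde\omega_j-\omega_j\|_V\le C\exp\big(-\min\{n,\log(1/\sigma)\}^\theta\big).
\]
\end{itemize}
The constants do not depend on $n$, $\sigma$, $k$, or $\tilde Z$. In particular, if $T>T_*$, then every system \eqref{eq:sys} on the same spaces with the same step response on $[0,T]$ has the same $\omega_2$, $\omega_1$, and $\omega_0$.
\end{theorem}
{\bf Proof}
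For $k\in\mathcal K_n$ put $z_j=\int_0^Tk^{(j)}(t)e^{t\bA}\xi\,dt\in H_{fl}$. The polynomial $p$ in \eqref{eq:Z} has degree at most three, so $\int_0^Tk^{(4)}Z\,dt=z_4$. Define
\[
 \Gamma k=(z_4,\sigma k^{(4)})\in H\times L^2(0,T),\qquad J(k)=\|\Gamma k\| .
\]
The bound on the noise gives $\frac12J\le\tilde J\le2J$.

Integration by parts shows that $\bA z_j=-z_{j+1}$ for $j\le3$. Hence $\|z_j\|_H\le C\|z_4\|_H$. If $k$ is a window, then \eqref{eq:mom} gives
\[
 (-1)^{j+1}\int_0^Tk^{(j+1)}p_1\,dt=\int_0^Tk\,p_1^{(j+1)}\,dt=\omega_j,\qquad j=0,1,2 .
\]
So $\|\tilde\omega_j-\omega_j\|_V\le\|z_{j+1}\|_H+\sigma\|k^{(j+1)}\|_{L^2}$. Since $\|k^{(j+1)}\|_{L^2}\le T^{3-j}\|k^{(4)}\|_{L^2}$, this proves (a).

For (b) it is now enough to estimate the minimum $\mu$ of $J$ over the windows in $\mathcal K_n$. Assume that $\mu>0$, let $k_*$ be a minimizer, and put $(\psi,\chi)=\Gamma k_*/\mu$. This unit vector is orthogonal to $\Gamma k$ whenever the three moments of $k\in\mathcal K_n$ vanish. So there are numbers $\mu_0,\mu_1,\mu_2$ with
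\begin{equation}
\label{eq:dual}
 \langle\Gamma k,(\psi,\chi)\rangle=\int_0^Tk(t)(\mu_0+\mu_1t+\mu_2t^2)\,dt\qquad\text{for all }k\in\mathcal K_n .
\end{equation}
Taking $k=k_*$ shows that $\mu_0=\mu$. Taking three fixed elements of $\mathcal K_6$ shows that the $\mu_j$ are bounded independently of $n$ and $\sigma$.

Let $q$ satisfy $q^{(4)}=-(\mu_0+\mu_1t+\mu_2t^2)$, and choose its cubic part such that $f(t)=q(t)+\langle e^{t\bA}\xi,\psi\rangle_H$ is orthogonal to all cubics on $(0,T)$. The coefficients of $q$ are again uniformly bounded. Equation \eqref{eq:dual} becomes
\[
 \int_0^Tk^{(4)}f\,dt=-\sigma\langle k^{(4)},\chi\rangle_{L^2}.
\]
The functions $k^{(4)}$ with $k\in\mathcal K_n$ are exactly the polynomials of degree at most $n$ that are orthogonal to the cubics. Hence \eqref{eq:orth} holds. The coefficient of $t^4$ in $q$ is $-\mu/24$, and so Theorem \ref{thm:mech} gives $\mu\le C\exp(-\ell^\theta)$.

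For the last assertion, take $\sigma=0$. The two systems have the same minimizing windows and the same estimates. By (b) for the first system, $\tilde J(k)\to0$ as $n\to\infty$. By (a), the estimates converge to the coefficients of both systems.
\hfill$\Box$
\medskip

The same window provides a feedforward signal. The force $u(t)=-k'(T-t)$ takes the system from rest to the state $-\int_0^Tk'''Z\,dt=(\omega_2,0)-z_3$ at time $T$. For $T>T_*$, this is a move over the rigid body displacement $\omega_2$ with residual vibration at most $C\exp(-\ell^\theta)$.

Next suppose that only one output $\langle(\omega,\dot\omega),\psi\rangle_H$ is measured, where $\psi\in H$. It need not be collocated with the input. Its transfer function is
\[
 g(s)=\langle(G(s),sG(s)),\psi\rangle_H=\frac{g_2}{s^2}+\frac{g_1}{s}+g_0+O(s),
\]
and the time integral of its step response is the continuous function $Y(t)=\langle Z(t),\psi\rangle_H$. In the next theorem a tilde refers to a second system, which may have different spaces, operators, actuator, and sensor.

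\begin{theorem}
\label{thm:sensor}
Let $T>T_*+\tilde T_*$. If $Y=\tilde Y$ on $[0,T]$, then $g=\tilde g$. If $\|Y-\tilde Y\|_{L^2(0,T)}\le\sigma$ with $0<\sigma<1$, then
\[
 |g_j-\tilde g_j|\le C\exp\big(-(\log(1/\sigma))^\theta\big),\qquad j=0,1,2 .
\]
Here $C,\theta>0$ depend only on $T$, on numbers $\kappa,m,\alpha$ for which $N_\kappa+\tilde N_\kappa$ satisfies \eqref{eq:dens}, and on a bound for $\psi$, $\xi$, $\bA_{fl}^{-1}$, and the coefficients of $p$ in both systems.
\end{theorem}
{\bf Proof}
The direct sum of the two systems is again of the form \eqref{eq:sys}, and its counting function is $N_\kappa+\tilde N_\kappa$. Its critical time is thus at most $T_*+\tilde T_*$. By Lemma \ref{lem:dec}, $f=Y-\tilde Y$ is of the form in Theorem \ref{thm:mech}, and the coefficient of $t^{j+1}$ in $q$ is $(g_j-\tilde g_j)/(j+1)!$. Since $\hat f=(g-\tilde g)/s^2$, part (a) gives the first assertion. Part (b), with any $n\ge\log(1/\sigma)$, gives the second.
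\hfill$\Box$
\medskip

The following lemma is a converse for systems with sufficiently many separated poles near the imaginary axis. Its proof is the classical construction of an exponential sum with a gap, cf.\ \cite{Lev}.

\begin{lemma}
\label{lem:conv}
Let $\xi$ be as in \eqref{eq:Z}. Suppose that for $j\in\mathbb Z\setminus\{0\}$ there are unit vectors $\psi_j$ with $\langle e^{t\bA}\xi,\psi_j\rangle_H=\xi_je^{\lambda_jt}$, where $\lambda_{-j}=\bar\lambda_j\ne0$. Suppose also that for some $\alpha,c,\beta>0$
\[
 \lambda_j=ij/\alpha+O(|j|^{1/2}),\qquad|\xi_j|\ge c|j|^{-\beta},\qquad\inf_{l\ne j}|\lambda_j-\lambda_l|\ge c|j|^{-\beta}.
\]
If $T<2\pi\alpha$, then $\|\int_0^Tk^{(4)}Z\,dt\|_H$ has a positive lower bound over all windows of all degrees.
\end{lemma}
{\bf Proof}
By rescaling $t$, assume that $\alpha=1$. Put $P(s)=\prod_{j\ge1}(1-s/\lambda_j)(1-s/\bar\lambda_j)$. If $r=|s|$ is large and $s$ has distance at least $r^{-\beta-1}$ to every $\lambda_j$, then
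\begin{equation}
\label{eq:P}
 \log|P(s)|\ge\pi|\Re s|-Cr^{1/2}\log r .
\end{equation}
To see this, choose $s'=s\pm1$ with $|\Re s'|=|\Re s|+1$, and compare $P(s)$ with $\prod_{j\ge1}(1+s'^2/j^2)=\sinh(\pi s')/(\pi s')$. For $j>4r$, the paired factors have ratio $1+O(rj^{-3/2})$, which changes the logarithm by $O(r^{1/2})$ in total. For $|j|\le4r$, replacing $|\lambda_j|$ by $|j|$ in the denominators also costs $O(r^{1/2})$. In the numerators, $|s-\lambda_j|\ge|s'-ij|-C'r^{1/2}$. The factors with $|s'-ij|\ge2C'r^{1/2}$ thus cost $\sum_jO(r^{1/2}/|s'-ij|)=O(r^{1/2}\log r)$. Each of the remaining $O(r^{1/2})$ factors costs $O(\log r)$. This proves \eqref{eq:P}.

Choose an entire function $\Phi$ with $\Phi(0)=1$ and
\[
 |\Phi(s)|\le C\exp\big((\pi-T/2)|\Re s|-|s|^{2/3}\big).
\]
The Laplace transform of a bump function of Gevrey order below $3/2$, with integral one and small support around zero, has these properties. For $0\le t\le T$, the function
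\[
 \frac{\Phi(s)e^{s(t-T/2)}}{s^5P(s)}
\]
decays faster than any power of $r$ at the points where \eqref{eq:P} holds. These points include a sequence of circles $|s|=r$ with $r\to\infty$, and, for large $|j|$, the circles $|s-\lambda_j|=2|j|^{-\beta-1}$. So the residues at the $\lambda_j$ are $a_je^{\lambda_jt}$ with rapidly decreasing $a_j$, and all residues sum to zero. The residue at zero is $t^4/24$ plus a cubic. Hence, for $\psi=\sum_j\overline{a_j/\xi_j}\,\psi_j$, the function $\langle Z(t),\psi\rangle_H$ equals $-t^4/24$ plus a cubic on $[0,T]$. It follows that $\langle\int_0^Tk^{(4)}Z\,dt,\psi\rangle_H=-1$ for every window.
\hfill$\Box$

\section{Examples}
\label{sec:5}

The critical time is now estimated for the three structures considered in \cite{ZVS}, with variable coefficients and general damping. Mass densities and stiffnesses are measurable, bounded, and bounded away from zero.

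The following Weyl law of Birman and Solomyak \cite{BS} is used. Let $\Omega\subset\mathbb R^{d_0}$ be a bounded Lipschitz domain, and let $V$ be a closed space with $H^l_0(\Omega)\subseteq V\subseteq H^l(\Omega)$. Consider a form in the derivatives of order $l$ with a bounded, measurable, uniformly positive coefficient matrix and with symbol $a(x,\zeta)$. Then the number of its eigenvalues below $r^2$, relative to $\int\rho|v|^2dx$, is asymptotic to $(2\pi)^{-d_0}\operatorname{vol}\{(x,\zeta):a(x,\zeta)<r^2\rho(x)\}$.

\subsection{Vibrating string}

Let $V=H^1(0,L)$, $\|v\|^2=\int\rho|v|^2dx$, and $a[v]=\int S|v'|^2dx$, where $S$ is the tension. Assume that
\[
 d[v]\ge\int_0^L\beta S|v'|^2\,dx
\]
for a bounded measurable Kelvin-Voigt coefficient $\beta\ge0$. The choice $\beta=0$ is always possible. For $\kappa\ge1$ and $r\ge r_1$, the number $N_\kappa(r)$ is at most the number of frequencies below $r$ of the string with tension $(1+r_1\beta)S$. So $T_*\le2\int\sqrt{\rho/((1+r_1\beta)S)}\,dx$, and letting $r_1\to\infty$ gives
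\begin{equation}
\label{eq:string}
 T_*\le2\int_{\{\beta=0\}}\sqrt{\rho/S}\,dx .
\end{equation}

The following strings show that the thresholds in Theorems \ref{thm:field} and \ref{thm:sensor} are sharp for every method of identification. Take the interval $(-1,1)$, $\rho=S=1$, and
\[
 d[v]=\int_{-1}^0|v'|^2\,dx+\mu|v(-1)|^2,\qquad\mu>0 .
\]
Then $T_*=2$, by \eqref{eq:string} and by testing \eqref{eq:count} on $H^1_0(0,1)$. Let $0<\eps<1$, let $\phi\in C_c^\infty(0,\eps)$ have integral one, and put $\Psi(x)=\int_{-\infty}^x\phi$. The actuator $b_0=-\phi'$, $b_1=\phi$ sends a wave to the right only. Substitution shows that
\[
 \omega(x,t)=\Psi(x)-\Psi(x-t)+1-\Psi(2-x-t)\qquad\text{for }0\le t\le2-\eps,
\]
since this function vanishes on $[-1,0]$ for these times. So the whole displacement field is independent of $\mu$ up to time $T_*-\eps$.

The compliance does depend on $\mu$. Since $a+d$ is coercive, $\|\mathcal L(s)^{-1}\|=O(1/s)$ as $s\downarrow0$. So $\omega_2=0$ and $\mathcal A\omega_1=0$, which means that $\omega_1$ is constant. Testing $\mathcal L(s)G(s)=b_0+sb_1$ with the constant function gives $s\int G(x,s)\,dx+\mu G(-1,s)=1$. Hence $\omega_1=0$ and $\omega_0(-1)=1/\mu$. Finally, $\mathcal A\omega_0=b_0$ gives
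\[
 \omega_0(x)=1/\mu+\Psi(x).
\]

Now take the single output $\omega(\eps,t)-\int_\eps^1\dot\omega(x,t)\,dx$. Its compliance is $g_0=1+1/\mu$. On $(0,1)$, the difference of the responses for two values of $\mu$ solves the wave equation with a free end at $x=1$. It is therefore of the form $\chi(t-x)+\chi(t+x-2)$, where $\chi(t)=0$ for $t\le2-\eps$. The outputs differ by $2\chi(t+\eps-2)$. So they agree up to time $4-2\eps=T_*+\tilde T_*-2\eps$, although the compliances differ.

\subsection{Euler-Bernoulli beam}

Let $V=H^2(0,L)$, $\|v\|^2=\int\rho|v|^2dx$, and $a[v]=\int EI|v''|^2dx$. Then $N_\kappa(r)\le N_0(r)=O(r^{1/2})$, and so
\[
 T_*=0
\]
for every damping allowed in Section \ref{sec:2}. This includes the end damper of \cite{ZVS}, which also acts on a rigid body mode. By Theorem \ref{thm:sensor}, two such beams whose step responses at one point agree on some interval $[0,T]$ with $T>0$ have the same transfer function to that point.

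\subsection{Kirchhoff plate model}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $V$ be closed with $H^2_0(\Omega)\subseteq V\subseteq H^2(\Omega)$, and let $\|v\|^2=\int\rho|v|^2dx$. With bending stiffness $D$ and Poisson's ratio $\nu\in[0,\frac12]$,
\[
 a[v]=\int_\Omega D\,e(v)\,dx,\qquad e(v)=(1-\nu)|\nabla^2v|^2+\nu|\Delta v|^2 .
\]
Let $\Omega_1\subset\Omega$ be a possibly empty patch, such that $\Omega_1$ and $\Omega_0=\Omega\setminus\overline{\Omega_1}$ are Lipschitz. Assume that
\[
 d[v]\ge\int_\Omega\beta D\,e(v)\,dx+\beta_1\int_{\Omega_1}|\nabla v|^2\,dx,
\]
where $\beta\ge0$ is bounded and measurable and $\beta_1>0$. The first term is Kelvin-Voigt damping, and the second is square root damping on the patch. The choice $\beta=0$, $\Omega_1=\emptyset$ is always possible.

Enlarging $V$ to $H^2(\Omega_0)\oplus H^1(\Omega_1)$, and keeping only the square root damping on $\Omega_1$, bounds $N_\kappa(r)$ by a sum of two counts. For $\kappa\ge1$ and $r\ge r_1$, the first is at most the number of frequencies below $r$ of the free plate $\Omega_0$ with stiffness $(1+r_1\beta)D$. The second is the number of Neumann eigenvalues of $-\rho^{-1}\Delta$ on $\Omega_1$ below $r/(\kappa\beta_1)$. Hence
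\[
 \limsup_{r\to\infty}\frac{N_\kappa(r)}r\le\frac1{4\pi}\int_{\Omega_0}\sqrt{\frac{\rho}{(1+r_1\beta)D}}\,dx+\frac{1}{4\pi\kappa\beta_1}\int_{\Omega_1}\rho\,dx .
\]
Letting $r_1$ and $\kappa$ tend to infinity gives
\begin{equation}
\label{eq:plate}
 T_*\le\frac12\int_{\Omega_0\cap\{\beta=0\}}\sqrt{\rho/D}\,dx .
\end{equation}
So both kinds of damping remove the area that they cover from the bound, however weak they are.

The plate in \cite{ZVS} has area $0.2$ m$^2$, $\rho=27$ kg/m$^2$, and $D\approx6319$ N\,m. Its snapshots were fitted between $3$ and $4$ s. By \eqref{eq:plate}, $T_*<6.6$ ms for this plate with any damping allowed in Section \ref{sec:2}, including none, and $T_*=0$ for the damping used there. This compares the information in the record, and not the numerical effort. The constants $C$ and $\theta$ obtained above deteriorate as $T$ approaches $T_*$, and they have not been optimized.

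The bound \eqref{eq:plate} can be the exact threshold of the least squares problem. Take a homogeneous hinged plate $(0,L)\times(0,W)$. Its frequencies are $\pi^2\sqrt{D/\rho}\,(j^2/L^2+l^2/W^2)$ with $j,l\ge1$. Let $d[v]=2\mu\|v\|^2$, where $\mu\ge0$ is below the first frequency. Let $b_0$ be a point force at $(x_1,x_2)$ and let $b_1=0$. Assume that $L^2/W^2$, $x_1/L$, and $x_2/W$ are irrational algebraic numbers.

Counting lattice points gives $N_\kappa(r)=\alpha r+O(r^{1/2})$ with $\alpha=LW\sqrt{\rho/D}/(4\pi)$. So equality holds in \eqref{eq:plate}, and the poles satisfy $\lambda_j=ij/\alpha+O(|j|^{1/2})$. If $\varphi$ is the real normalized mode of the pole $\lambda$, then the functional $(v,w)\mapsto\langle w-\bar\lambda v,\varphi\rangle$ has norm $O(1)$, and it maps $e^{t\bA}\xi$ to $\varphi(x_1,x_2)\lambda^{-2}e^{\lambda t}$. By Liouville's inequality, the distances between the poles and the values $|\varphi(x_1,x_2)|$ are bounded below by a constant times a negative power of the mode number. So Lemma \ref{lem:conv} applies. For exact data, the minimum of \eqref{eq:LS} thus tends to zero as $n\to\infty$ when $T>T_*$, and it stays away from zero when $T<T_*$. The case $T=T_*$, and the exactness of \eqref{eq:plate} for a given plate with a damping patch, are not decided here.

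Finally, the condition $T_*<\infty$ cannot be dropped. For the undamped membrane on the unit square with fixed boundary, the gaps between the frequencies $\pi\sqrt{j^2+l^2}$ tend to zero. The load $b_0=x_1x_2$ has modal coefficients of modulus $2/(\pi^2jl)$. For every $\alpha$, a subfamily of the modes therefore satisfies the conditions of Lemma \ref{lem:conv}, and there is no $T$ for which the minimum of \eqref{eq:LS} tends to zero.

\end{document}
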